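# The Worst-Case Number of Evaluations for Finding a Zero of an Analytic Function

Claude

*Autonomous unpublished manuscript*

A derivative-free algorithm is presented that encloses a zero of a real function, changing sign on $[0,1]$, in an interval of length $2^{-t}$. It needs at most $4t+27$ evaluations for any continuous function. Suppose that the function is analytic in a bounded simply connected domain $\Omega\supset[0,1]$, and that its modulus there is at most $2^s$ times its maximum modulus on $[0,1]$, where $s\ge1$. Then the algorithm needs at most $\log_2t+O(s)$ evaluations, whatever the multiplicities and mutual distances of the zeros. For large $s$ and $t$, the least worst-case cost of a deterministic algorithm on this class is shown to be $\log_2t+\Theta(\min(s,t))$. For functions bounded by 1 in $\Omega$, the corresponding cost of obtaining a residual $2^{-t}$ is $\sqrt{2t}+O(1)$. The constants depend only on $\Omega$. Arithmetic is exact, and only function evaluations are counted.

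Key Words and Phrases: zero finding, multiple zeros, clusters of zeros, divided differences, worst-case complexity

## 1. INTRODUCTION

Bus and Dekker [5] gave two zero finders, each with two separate properties. One is a guarantee: at most $4t$ or $5t$ evaluations are needed where bisection needs $t$. The other is asymptotic: near a simple zero the order of convergence is 1.618 or 1.839, so that the cost eventually grows like $\log t$. The second property gives no guarantee, because it may take effect arbitrarily late when other zeros are close, and it does not apply to a multiple zero. On the functions $x^n$ of their Table III, the two algorithms take between 91 and 206 evaluations, where bisection takes about 50.

Later algorithms improve the order (Alefeld, Potra, and Shi [1]) or the guarantee (Oliveira and Takahashi [11]), or converge superlinearly at a given multiple zero (King [9]). Novak, Ritter, and Woźniakowski [10] obtain a cost of order $\log t$ on the average. In the worst case, Sikorski [14] shows that bisection is optimal for infinitely differentiable functions. Brent, Winograd, and Wolfe [4] show that the order per evaluation cannot exceed 2 even at simple zeros, which corresponds to a cost of $\log_2t$. The analogous bound for methods without memory is proved by Colbrook [6].

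We show that for analytic functions the cost $\log_2t$ can be *guaranteed*, up to an additive term which depends only on the growth of the function. Neither the condition of the zero nor its distance to other zeros enters the bound.

The closest earlier work concerns clusters of zeros. Renegar [12] obtains worst-case bounds proportional to $\log t$ for polynomials given by their coefficients, and locates a cluster of $\mu$ zeros by means of the $(\mu-1)$th derivative. Giusti, Lecerf, Salvy, and Yakoubsohn [8] use derivatives to approach a cluster of an analytic function quadratically. In the subdivision methods of [2, 13], each of the nested clusters of a polynomial is allowed a logarithmic number of steps. Our algorithm uses function values only, and each nearby zero adds only a bounded number of evaluations.

In Section 2 we state the problem. In Section 3 we present an auxiliary algorithm (algorithm S), which finds the scale at which a cluster separates. In Section 4 we present the zero finder (algorithm Z) and prove the upper bounds. In Section 5 we prove the matching lower bound and treat the residual criterion. Section 6 contains our conclusions.

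## 2. THE PROBLEM

### 2.1 Data

We are given a real continuous function $f$ on $I=[0,1]$ with $f(0)f(1)\le0$, and a tolerance $\tau=2^{-t}$, where $t\ge1$. An algorithm may evaluate $f$ at adaptively chosen points of $I$. All other calculations are exact and free. We write $\log$ for $\log_2$.

### 2.2 Results

A *bracket* is an interval at whose endpoints $f$ has opposite signs. The algorithm must deliver either an exact zero or a bracket of length at most $\tau$.

### 2.3 Additional Definitions and Remarks

**2.3.1** Algorithms S and Z keep a current bracket, initially $I$. After any evaluation at an interior point of the bracket, the part on which $f$ changes sign is kept. An evaluation elsewhere leaves the bracket unchanged. The whole process stops as soon as a result as in Section 2.2 is obtained.

In the analysis, $z$ denotes a zero in the last bracket formed. Thus $z$ lies in every bracket. After an evaluation at $x$ with $f(x)\ne0$, the bracket lies on the same side of $x$ as $z$.

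**2.3.2** Let $0<\eta\le1$ and $\sigma\ge1$, and let $U$ be the set of complex points at distance at most $\eta$ from $I$. We say that $f$ has *type* $(m,\sigma,\eta)$ if

$$f(x)=g(x)\prod_{k=1}^m(x-\zeta_k),\qquad \max_U|g|\le2^\sigma\min_U|g|,\tag{2.3.1}$$

where $g$ is analytic and has no zeros on $U$. The complex numbers $\zeta_k$, which may coincide, are called *the zeros*. We put

$$\nu=m+\sqrt\sigma+\log(1/\eta).$$

Since $\ln|g|$ is harmonic, we have $|g'/g|=O(\sigma/\eta)$ within distance $\eta/2$ of $I$. Let $\gamma=C\sigma/\eta$, with a sufficiently large absolute constant $C$. Then $|g(x)/g(y)-1|\le1$ for $y\in I$ and complex $x$ with $|x-y|\le1/\gamma$. The bound on $g'/g$ and Cauchy's estimate give, for $x,y\in I$,

$$\bigl|\ln|g(x)/g(y)|\bigr|\le\gamma|x-y|,\qquad |g^{(k)}(y)|/k!\le\gamma^k|g(y)|.\tag{2.3.2}$$

Note that $\log\gamma=O(\nu)$.

**2.3.3** Let $\Omega\supset I$ be a bounded simply connected domain, and let $s\ge1$. The class $\mathcal F(\Omega,s)$ consists of the functions $f\not\equiv0$ as in Section 2.1 that are analytic in $\Omega$ and satisfy

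$$\sup_\Omega|f|\le2^s\max_I|f|.$$

Every $f\not\equiv0$ as in Section 2.1 that is analytic on $I$ belongs to some such class. The following fact is standard.

**2.3.4 LEMMA.** *Every $f\in\mathcal F(\Omega,s)$ has a type $(m,\sigma,\eta)$ with $m,\sigma=O(s)$. Here $\eta$ and the constants depend only on $\Omega$.*

PROOF. Normalize $\sup_\Omega|f|=1$, and choose $\eta$ so that $U\subset\Omega$. Let $\phi$ map $\Omega$ conformally onto the unit disc, and fix $a$ with $\max_U|\phi|<a<1$. Let the $\zeta_k$ be the zeros of $f$ with $|\phi(\zeta_k)|\le a$, and put

$$B_k=\frac{\phi-\phi(\zeta_k)}{1-\overline{\phi(\zeta_k)}\,\phi},\qquad G=f\Big/\prod_kB_k.$$

Then $|G|\le1$ by Schwarz's lemma. On $I$, each $|B_k|$ is bounded by a constant less than 1, so $m=O(s)$. Since $\max_I|G|\ge2^{-s}$, Harnack's inequality for $-\ln|G|$ in $\{|\phi|<a\}$ gives $|G|\ge2^{-O(s)}$ on $U$. By compactness and the injectivity of $\phi$, the quotients $|B_k(x)/(x-\zeta_k)|$ lie between two positive constants on $U$. This gives (2.3.1). □

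### 2.4 Discussion

Seen from a distance, a cluster of $\mu$ zeros behaves like one zero of multiplicity $\mu$ and can be approached superlinearly. At some unknown scale it separates into smaller clusters, and this may happen $m-1$ times. Each separation threatens two losses of order $\log t$. The first is the search for the scale of separation. The second is the restart of the superlinear process, which is now disturbed by the zeros just left behind.

Algorithm S removes the first loss by using the magnitudes of the function values. Algorithm Z removes the second by keeping some old interpolation points, each of which cancels the effect of one zero left behind.

## 3. ALGORITHM S

### 3.1 Definition

Algorithm S is applied to an endpoint $c$ of the bracket and determines $|z-c|$ within a constant factor. We describe it for the left endpoint; the other case is the mirror image. The point $c$ stays fixed.

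S1 (initialization). Evaluate $f$ at $c+\tau$.

S2 (round). Write the current bracket as $[c+u,c+v]$. If $v\le16u$, return. Otherwise evaluate $f$ at $c+2u$ and $c+v/2$, and let $p$ and $q$ be integers nearest to

$$\log\left|\frac{f(c+2u)}{f(c+u)}\right|\quad\text{and}\quad\log\left|\frac{f(c+v)}{f(c+v/2)}\right|,$$

respectively. If $q>p$, determine $\xi>0$ from

$$|f(c+u)|(\xi/u)^p=|f(c+v)|(\xi/v)^q,\tag{3.1.1}$$

and evaluate $f$ at $c+\xi$ if this point is interior to the bracket. Repeat S2.

### 3.2 Additional Remarks

**3.2.1** A round takes at most three evaluations. It begins with a bracket longer than $15v/16$ and leaves one of length at most $v/2$. Hence it multiplies the length by at most $8/15$.

**3.2.2** On return, the bracket has length at most $15u\le15|z-c|$.

**3.2.3** As a function of $\log x$, the quantity $\log|f(c+x)|$ is roughly convex and piecewise linear, with integer slopes. Formula (3.1.1) intersects two tangents. For exactly known piecewise linear functions, this way of finding breakpoints is due to Eisner and Severance [7].

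### 3.3 Properties

Consider one application of algorithm S, starting with a bracket of length $w$. Put $d=|z-c|$ and $d_\zeta=|\zeta-c|$. Call a zero $\zeta$ *near* if $|\zeta-z|\le d/2$, and *remote* otherwise. Put

$$W=\sum_{\zeta\text{ remote}}\min(1,w/d_\zeta).\tag{3.3.1}$$

**3.3.1 THEOREM.** *There is an absolute constant $K_1$ such that, for $f$ of type $(m,\sigma,\eta)$, the number of rounds with $\gamma v\le1/K_1$ is at most an absolute constant times $1+W$.*

PROOF. We write $K$ for $K_1$. In this proof the constants in $O(\cdot)$ are absolute and independent of $K$.

Let the rounds start with $(u_i,v_i)$, for $i=1,\dots,n$. For $i<n$ we have $u_{i+1}\ge2u_i$ and $v_{i+1}\le v_i/2$, since otherwise the algorithm would return. Also $u_n\le d\le v_n$. Put $\theta(x)=\min(x,1/x)$. Summing geometric series, we obtain

$$\sum_{i=1}^n\bigl(\theta(d_\zeta/u_i)+\theta(d_\zeta/v_i)\bigr)\le8\min(1,w/d_\zeta).$$

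Hence all but at most $K+(8K+1)W$ rounds have the following three properties:

(a) $i\le n-K$;

(b) $\sum_{\zeta\text{ remote}}\bigl(\theta(d_\zeta/u_i)+\theta(d_\zeta/v_i)\bigr)\le1/K$;

(c) every remote zero with $u_i<d_\zeta<v_i$ also satisfies $u_{i+1}<d_\zeta<v_{i+1}$.

We show that, for large $K$, no round with $\gamma v_i\le1/K$ has all three. Suppose that one does, and omit its index. By (a), both $u/d$ and $d/v$ are at most $2^{-K}$. Let $\mu\ge1$ be the number of near zeros; they satisfy $d/2\le d_\zeta\le3d/2$. Define

$$T(x)=\log|g(c)|+\sum_\zeta\log\max(x,d_\zeta).$$

Whenever $\theta(d_\zeta/x)\le1/2$, we have $\log|c+x-\zeta|=\log\max(x,d_\zeta)+O(\theta(d_\zeta/x))$. Thus (b) and (2.3.2) give

$$\log|f(c+x)|-T(x)=\begin{cases}O(1/K+\mu u/d)&\text{for }x=u,\ 2u,\\ O(1/K+\mu d/v)&\text{for }x=v/2,\ v.\end{cases}\tag{3.3.2}$$

Let $P$ and $Q$ count the zeros with $d_\zeta<u$ and $d_\zeta<v$, respectively. No $d_\zeta$ lies in $[u,2u]$ or $[v/2,v]$, so $T(2u)-T(u)=P$ and $T(v)-T(v/2)=Q$.

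Rounding removes an error smaller than $1/2$ and at most doubles any other error. The contribution $O(1/K)$ is less than $1/4$, so an error that survives rounding is at most twice the contribution of the near zeros. Therefore

$$p-P=O(\mu u/d),\qquad q-Q=O(\mu d/v).\tag{3.3.3}$$

Since $Q-P\ge\mu$, it follows that $q>p$, so $\xi$ is defined. By the definition of $T$,

$$T(v)+Q\log(\xi/v)-T(u)-P\log(\xi/u)=\sum_{u<d_\zeta<v}\log(\xi/d_\zeta).$$

We compare this with (3.1.1), using (3.3.2), (3.3.3), and the boundedness of $x\log x$ on $(0,1]$. The result is

$$\Bigl|\sum_{u<d_\zeta<v}\log(\xi/d_\zeta)\Bigr|\le O(\mu)+O(2^{-K})\,\mu\,|\log(\xi/d)|.\tag{3.3.4}$$

After the round, $c+\xi$ is not interior to the bracket. Suppose that $\xi\ge v_{i+1}$. Then $\log(\xi/d)\ge K-1$ by (a). By (c), the remote zeros contribute nonnegative terms to the sum, while each near zero contributes at least $\log(\xi/d)-1$. For large $K$ this contradicts (3.3.4). If $\xi\le u_{i+1}$, the same argument applies with the signs reversed. □

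## 4. ALGORITHM Z

### 4.1 Definition

For a finite set $X\subset I$, put $\omega_X(x)=\prod_{y\in X}(x-y)$. For an integer $\mu\ge1$ and $c\notin X$, put

$$\Delta_{X,\mu}(c)=\sum_{x\in X}\frac{f(x)}{\omega_X'(x)(x-c)^\mu}.\tag{4.1.1}$$

Z1 (initialization). Evaluate $f$ at $0$, $1$, and $1/2$. Apply algorithm S to the endpoint of the bracket that equals 0 or 1.

Z2 (cycle $j=1,2,\dots$). Perform the following four parts.

(a) *Bisection.* Bisect the bracket 20 times. Let $p_j$ be the midpoint of the resulting bracket, and let $\rho_j$ be 32 times its length.

(b) *Fit.* Evaluate $f$ at $p_j-\rho_j$, $p_j+\rho_j$, and $p_j+2\rho_j$. Choose an integer $\mu\ge1$ and a point $c_0$ in the bracket that minimize the oscillation (maximum minus minimum) of

$$\ln|f(x)|-\mu\ln|x-c_0|$$

over these three points. Put

$$X_0=\{p_l+\rho_l:1\le l\le j\}\cup\{p_j-\rho_j\},\qquad h_i=\rho_j^{(1+2^i)/2}\quad(i\ge0).$$

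(c) *Interpolation steps* $i=1,2,\dots$. Let $c_i$ minimize $|\Delta_{X_{i-1},\mu}(c)|$ on the interval

$$|c-c_{i-1}|\le h_{i-1}/(100\mu).\tag{4.1.2}$$

Evaluate $f$ at $x_i=c_i+(-1)^ih_i$, and put $X_i=X_{i-1}\cup\{x_i\}$. The step *succeeds* if the bracket now lies on the same side of $x_i$ as $c_i$. At the first step that fails, go to (d).

(d) *Search.* Evaluate $f$ at the last $c_i$ if it is interior to the bracket. Then apply algorithm S to the endpoint of the bracket nearest to $c_i$.

Z3 (termination). The process stops as described in paragraph 2.3.1.

### 4.2 Additional Remarks

**4.2.1** The algorithm does not use $m$, $\sigma$, $\eta$, $\Omega$, or $s$.

**4.2.2** Formula (4.1.1) is the divided difference of $f(x)/(x-c)^\mu$ on $X$. It vanishes when the data are interpolated by $(x-c)^\mu$ times a polynomial of degree at most $|X|-2$. We shall see that, up to a constant factor, it approximates the $(\mu-1)$th derivative of $f/\omega_X$. Renegar's device [12] is thus applied to $f/\omega_X$ in place of $f$.

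**4.2.3** All steps are well defined. The minimum in (b) exists because the oscillation tends to infinity with $\mu$. We have

$$\rho_1\le2^{-15},\qquad\rho_{j+1}\le2^{-15}\rho_j,\qquad h_0=\rho_j,\qquad h_{i+1}\le h_i/128.$$

Hence

$$|c_l-c_i|\le h_i/50\qquad(l>i).\tag{4.2.1}$$

Together with $|c_0-p_j|\le\rho_j/64$, this shows that the points of $X_i$ are distinct and that the interval (4.1.2) avoids $X_{i-1}$. The points used in cycle $j$ lie within $2\rho_j$ of $p_j$. After Z1 the length of the bracket is at most 15 times its distance from $\{0,1\}$, so all these points lie in $I$.

### 4.3 Properties

We prove two theorems on algorithm Z. Let $N$ be the number of evaluations, $M$ the number of cycles that reach part (b), and $R$ the total number of rounds of algorithm S.

**4.3.1 THEOREM.** *For data as in Section 2.1, algorithm Z delivers a result as in Section 2.2, and*

$$N\le\log t+28M+3R+24,\qquad N\le4t+27.\tag{4.3.1}$$

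PROOF. The bisections and paragraph 3.2.1 give

$$20M+(R-1)\log(15/8)\le t.\tag{4.3.2}$$

Put $L_j=\log(1/\rho_j)$ for $j\le M$, and $L_{M+1}=t+1$. This sequence is increasing.

Suppose that cycle $j$ reaches interpolation step $n\ge3$. Steps $n-2$ and $n-1$ have succeeded, so the bracket lies between $x_{n-2}$ and $x_{n-1}$. Its length is therefore at most $2h_{n-2}$, and it still exceeds $\tau$. Since $h_{n-2}\le\rho_j^{2^{n-3}}$, we obtain $L_{j+1}\ge2^{n-3}L_j$, both for $j<M$ and for $j=M$.

Thus cycle $j$ has at most $3+\log(L_{j+1}/L_j)$ interpolation steps, and all cycles together have at most $3M+\log t$. Apart from these steps and the rounds, Z1 takes 4 evaluations, each of the $M$ cycles at most 25, and a last unfinished part (a) at most 20. This proves the first inequality. The second follows from (4.3.2), because $3/\log(15/8)<3.4$ and $\log t<0.6t$. □

It remains to bound $M$ and $R$ independently of $t$.

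**4.3.2 THEOREM.** *Let data be given as in Section 2.1. If $f$ has type $(m,\sigma,\eta)$, then*

$$N\le\log t+C\bigl(m+\sqrt\sigma+\log(1/\eta)\bigr),$$

*where $C$ is an absolute constant. In particular, $N\le\log t+O(s)$ on $\mathcal F(\Omega,s)$, with a constant depending only on $\Omega$.*

PROOF. The second statement follows from the first by Lemma 2.3.4. We show in (A)–(E) that $M=O(\nu)$, and in (F) that $R=O(\nu)$. Let $K$ be a sufficiently large absolute integer. In (A)–(D), the constants in $O(\cdot)$ do not depend on $K$.

**(A) Clean cycles.** Extend $\rho_1,\dots,\rho_M$ to all integer indices, using the ratio $2^{-15}$ in both directions. To each zero $\zeta\ne z$ assign the index $n$ for which $\rho_{n+1}<|\zeta-z|\le\rho_n$. Call $j$ *clean* if, for every integer $k\ge0$, at most $k/K$ zeros have their index in $[j-k,j+k]$.

If $j$ is not clean, some such interval contains the indices of at least $(2k+1)/(3K)$ zeros. A finite family of intervals has a subfamily with the same union in which no point is covered more than twice. Hence at most $6Km$ integers are not clean.

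We shall prove that no $j$ with $K\nu\le j<M$ is clean. It then follows that $M\le K\nu+6Km+1$.

Suppose that such a $j$ is clean, and write $\rho=\rho_j$. Call a zero *inner* if $|\zeta-z|\le\rho$, and *outer* otherwise. The zero $z$ itself is inner. Since $j$ is clean, the $l$th farthest inner zero has distance at most $\rho_{j+Kl}$ from $z$. Likewise, the $l$th nearest outer zero has distance more than

$$\rho_{j-Kl+1}\ge\rho_{j-l}.\tag{4.3.3}$$

Consequently,

$$r:=\sum_{\text{inner}}|\zeta-z|\le2\rho_{j+K},\qquad \frac r\rho+\sum_{\text{outer}}\frac{\rho}{|\zeta-z|}+\gamma\rho=O(2^{-K}).\tag{4.3.4}$$

For the last term we used $\rho\le2^{-15j}$ and $j\ge K\nu$.

**(B) The fit.** Let $\mu_0$ be the number of inner zeros. By (2.3.1), (2.3.2), and (4.3.4), the oscillation of $\ln|f(x)|-\mu_0\ln|x-z|$ over the three points of Z2(b) is $O(2^{-K})$. By minimality, the same bound then holds for

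$$\psi(x)=\mu\ln|x-c_0|-\mu_0\ln|x-z|.$$

For the moment, use coordinates in which $p_j=0$ and $\rho=1$, so that $|z|,|c_0|\le1/64$. The mean value theorem gives

$$\psi(x)=\alpha\ln|x-c_0|+\frac{\beta}{x-\xi_x},\qquad \alpha=\mu-\mu_0,\quad\beta=\mu_0(z-c_0),$$

where $|\xi_x|\le1/64$. Hence

$$\psi(1)-\psi(-1)=a_1\alpha+b_1\beta,\qquad\psi(2)-\psi(1)=a_2\alpha+b_2\beta,$$

where $a_1,b_1,a_2,b_2$ are within $0.04$ of $0,\ 2,\ \ln2,\ -1/2$, respectively. The determinant exceeds 1 in modulus, so $\alpha$ and $\beta$ are $O(2^{-K})$. Since $\alpha$ is an integer, we obtain, in the original coordinates,

$$\mu=\mu_0,\qquad|c_0-z|\le h_0/(100\mu).$$

Call an index $i$ *accurate* if

$$|c_i-z|\le h_i/(100\mu)\quad\text{and}\quad r\le h_i/2000.$$

Thus 0 is accurate. By paragraph 2.3.1, a step with an accurate index succeeds.

**(C) The interpolation error.** Suppose that $0,\dots,i$ are accurate, and put $X=X_i$. Write

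$$F(x)=\frac{f(x)}{\omega_X(x)}=H(x)\prod_{\text{inner}}(x-\zeta),\qquad H(x)=\frac{g(x)\prod_{\text{outer}}(x-\zeta)}{\omega_X(x)}.$$

For $c\in I\setminus X$, the residue theorem gives

$$\Delta_{X,\mu}(c)+\frac{F^{(\mu-1)}(c)}{(\mu-1)!}=\frac1{2\pi\mathrm i}\oint_{\partial U}\frac{f(x)\,dx}{\omega_X(x)(x-c)^\mu}.\tag{4.3.5}$$

Every point of $\partial U$ has distance $\eta$ from $I$ and distance at most 2 from $z$. Hence the modulus of the right side is at most $E|H(z)|$, where

$$E=2^{1+\sigma}\Bigl(\frac3\eta\Bigr)^{\mu}\prod_{\text{outer}}\Bigl(1+\frac2{|\zeta-z|}\Bigr)\prod_{x\in X}\frac{|x-z|}{\eta}.$$

The old points $y_l=p_l+\rho_l$, for $l<j$, satisfy $|y_l-z|\le2\rho_l\le2^{-14l}$. Pair the $l$th nearest outer zero $\zeta$ with $y_{j-l}$. By (4.3.3),

$$\bigl(1+2/|\zeta-z|\bigr)\,|y_{j-l}-z|\le5.$$

Since $j>2m$, the points $y_l$ with $l\le j/2$ remain unpaired. The product of their distances from $z$ is at most $2^{-j^2}$. The points $p_j\pm\rho$ lie within $2\rho$ of $z$, and $|x_l-z|\le2h_l$ for $1\le l\le i$. Therefore

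$$E\le2^{O(\nu^2)+\nu j-j^2}\,\rho^2\prod_{l=1}^i\frac{2h_l}{\eta}.$$

As $j\ge K\nu$, the first factor is at most $1/4000$, and $\sqrt\rho\le\eta/2$. Thus $2h_l/\eta\le\rho^{2^{l-1}}$, and

$$E\le\rho^{1+2^i}/4000\le h_{i+1}/4000.\tag{4.3.6}$$

**(D) The next center.** Under the same supposition, put

$$\lambda=\gamma+\sum_{\text{outer}}\frac1{|\zeta-z|}+\sum_{x\in X}\frac1{|x-z|}.$$

We have $|x_l-z|\ge0.99h_l$ and $|p_l\pm\rho_l-z|\ge63\rho_l/64$. With (4.3.4), this gives $\lambda\le3/h_i$. In particular, $r\lambda\le1/10$.

We expand in powers of $y=x-z$. By (2.3.2), each factor of $H(x)/H(z)$ is majorized by a geometric series whose ratio is the corresponding term of $\lambda$. Hence the coefficient of $y^k$ in $H(x)/H(z)$ has modulus at most $\lambda^k$. The coefficient of $y^{\mu-k}$ in $\prod_{\text{inner}}(x-\zeta)$ has modulus at most $r^k$. Writing $F(z+y)/H(z)=\sum a_ny^n$, we find

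$$|a_{\mu-1}|\le2r,\qquad|a_\mu-1|\le\tfrac19,\qquad|a_{\mu+k}|\le\tfrac{10}9\lambda^k.$$

Now

$$\frac{F^{(\mu-1)}(z+y)}{(\mu-1)!\,H(z)}=a_{\mu-1}+\sum_{k\ge0}\binom{\mu+k}{k+1}a_{\mu+k}\,y^{k+1},$$

and $\binom{\mu+k}{k+1}\le\mu^{k+1}$, with equality for $k=0$. So this expression has modulus at most $2r$ at $y=0$, and at least $\mu|y|/2-2r$ whenever $\mu\lambda|y|\le1/5$.

The interval on which $c_{i+1}$ is chosen contains $z$, and on it $\mu\lambda|y|\le3/50$. By minimality, $|\Delta_{X,\mu}(c_{i+1})|\le|\Delta_{X,\mu}(z)|$. From (4.3.5) and (4.3.6) we conclude that

$$\mu|c_{i+1}-z|\le8r+4E\le8r+h_{i+1}/1000.\tag{4.3.7}$$

**(E) The contradiction.** Since $j<M$, some step of cycle $j$ fails, so some index is not accurate. Let $i$ be the first such index. If $r\le h_i/2000$, then (4.3.7) would make $i$ accurate. Hence $h_i<2000r$, and (4.3.7) gives $|c_i-z|\le10r$. By (4.2.1), every later center of this cycle lies within $50r$ of $z$.

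The endpoint chosen in Z2(d) lies between the last center and $z$. By paragraph 3.2.2, algorithm S therefore returns a bracket of length at most $750r$. With (4.3.4) we obtain

$$\rho_{j+1}\le2^{-15}\cdot750r\le2^{-15}\cdot1500\,\rho_{j+K}<\rho_{j+K},$$

which is impossible. This proves that $M=O(\nu)$.

**(F) The rounds.** A round with $\gamma v>1/K_1$ begins with a bracket longer than $15/(16K_1\gamma)$. By paragraph 3.2.1, the whole process contains $O(1+\log\gamma)=O(\nu)$ such rounds.

Algorithm S is applied at most $M+1$ times. Let $w_k$, $d_k$, and $W_k$ be the quantities of Section 3.3 for its $k$th application. By paragraph 3.2.2 and the intervening bisections,

$$w_{k+1}\le d_k/4\le w_k/4.$$

Fix a zero $\zeta$, and let $k$ be the first application in which it is remote, if there is one. It contributes at most 1 to $W_k$. For $l\ge1$ we have $w_{k+l}\le4^{-l}d_k<2\cdot4^{-l}|\zeta-z|$. So the distance from $\zeta$ to the point $c$ of application $k+l$ is at least $|\zeta-z|/2$, and $\zeta$ contributes at most $4^{1-l}$ to $W_{k+l}$.

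Therefore $\sum_kW_k\le3m$. Theorem 3.3.1 gives $R=O(\nu+M+m)=O(\nu)$, and (4.3.1) completes the proof. □

## 5. OPTIMALITY

In this section, algorithms are deterministic, and their rules are otherwise arbitrary. We fix $\Omega$ and denote its diameter by $D\ge1$. Constants may depend on $\Omega$.

### 5.1 Interpolation of a Sign

**5.1.1 LEMMA.** *Let $Y\subset I$ consist of $n$ points, and let $z\in I\setminus Y$. The polynomial $P$ of degree less than $n$ that interpolates $\operatorname{sign}(x-z)$ on $Y$ satisfies $|P|\le nD^n/|\omega_Y(z)|$ in $\Omega$.*

PROOF. Let $Y'\subset Y$ have at least two points. By the residue theorem, the divided difference of $\operatorname{sign}(x-z)$ on $Y'$ equals

$$-\frac1\pi\int_{-\infty}^\infty\frac{dy}{\omega_{Y'}(z+\mathrm iy)}.$$

All points of $Y$ are within distance 1 of $z$, so $|\omega_{Y'}(z+\mathrm iy)|\ge(1+y^2)|\omega_Y(z)|$. The divided difference therefore has modulus at most $1/|\omega_Y(z)|$. The same bound holds for a single point. Newton's interpolation formula gives the result. □

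### 5.2 Locating a Zero

Let $N(\Omega,s,t)$ be the least worst-case number of evaluations with which an algorithm can deliver, for every $f\in\mathcal F(\Omega,s)$, a point within $2^{-t}$ of a zero of $f$ in $I$. We do not require a bracket here.

**5.2.1 THEOREM.** *There are positive constants $C_1$, $C_2$, and $s_0$, depending only on $\Omega$, such that for $s,t\ge s_0$,*

$$\log t+C_1\min(s,t)\le N(\Omega,s,t)\le\log t+C_2\min(s,t).$$

*Algorithm Z satisfies the upper bound.*

PROOF. The upper bound follows from Theorems 4.3.1 and 4.3.2. For the lower bound, consider a correct algorithm with worst-case cost $N$, and put

$$k=\left\lfloor\frac{\min(s,t)}{4\log(4D)}\right\rfloor,\qquad n=\max(N-k,0),\qquad\beta=2^{-k-2}.$$

By adding unused evaluations, we may assume that the algorithm always makes $k+n$ of them. We supply the function values in two phases.

*First phase.* Let $\epsilon>0$ be a number, specified below, that depends only on $k$, $t$, and $\Omega$. Start with the interval $[1/4,3/4]$. If the requested point is at or to the left of the midpoint, answer $-\epsilon$ and keep the right half. Otherwise answer $\epsilon$ and keep the left half.

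After $k$ answers, let $z_0$ be the midpoint of the remaining interval, and let $Y$ be the set of requested points. These points have distance at least $\beta$ from $z_0$, and every answer equals $\epsilon\operatorname{sign}(x-z_0)$. The polynomial $P$ of Lemma 5.1.1 for $Y$ and $z_0$ is bounded in $\Omega$ by $A=kD^k\beta^{-k}$. By Cauchy's estimate there is a $\beta'\in(0,\beta/2)$, depending only on $k$ and $\Omega$, such that $P(x)$ has the sign of $x-z_0$ at all points of $I$ within $\beta'$ of $Y$. We take $\epsilon=\tau(\beta')^{2k}/(2A)$.

Every function of the form

$$f=\epsilon P+\omega_Y^2G\tag{5.2.1}$$

agrees with the answers given so far.

*Second phase.* We construct $G$ by successive perturbations, in the manner of Brent, Winograd, and Wolfe [4]. Let $x_1,\dots,x_n$ be the remaining requested points, and let $x_{n+1}$ be the point delivered. Put

$$G_0(x)=x-z_0,\qquad\alpha=\frac{\beta}{128D},\qquad\delta_i=8D\,\alpha^{2^{i-1}}.$$

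When $x_i$ is known, define

$$G_i(x)=G_{i-1}(x)+\theta_i\prod_{l<i}(x-x_l),$$

and let $z_i$ be the zero of $G_i$ in $I$. Choose $|\theta_i|$ so that $|G_i(z_{i-1})|=\delta_i$, and choose its sign so that the move from $z_{i-1}$ to $z_i$ is directed away from $x_i$. Answer according to (5.2.1) with $G=G_i$. Later perturbations preserve this answer.

We verify by induction that the construction is possible and that

$$|z_i-x_l|\ge\delta_l/2\qquad(l\le i).\tag{5.2.2}$$

If this holds up to $i-1$, then

$$|\theta_i|\le\delta_i\Big/\prod_{l<i}(\delta_l/2)=\frac\beta{16}(4D)^{1-i}.$$

Summation gives $|G_i-G_0|\le\beta/12$ in $\Omega$ and $1/2\le G_i'\le3/2$ on $I$. Thus $z_i$ exists and is unique, $|z_i-z_0|\le\beta/12$, and $2\delta_i/3\le|z_i-z_{i-1}|\le2\delta_i$. In particular, $|z_l-x_l|\ge2\delta_l/3$ for $l\le i$. The moves after the $l$th add up to at most $\delta_l/6$, which proves (5.2.2).

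*The resulting function.* Define $f$ by (5.2.1) with $G=G_{n+1}$. At every $x\in I$ with $|x-z_{n+1}|>\tau$, it has the sign of $x-z_{n+1}$. Indeed, within $\beta'$ of $Y$ both $P$ and $G$ have this sign, and elsewhere $|\omega_Y^2G|>\epsilon A$. Thus $f(0)<0<f(1)$, and all zeros of $f$ in $I$ lie within $\tau$ of $z_{n+1}$.

By Chebyshev's theorem, a monic polynomial of degree $l\ge1$ has maximum modulus at least $2\cdot4^{-l}$ on $I$. Since $|G(x)|\ge|x-z_{n+1}|/2$ on $I$ and $\epsilon A\le4^{-2k-2}$, we obtain

$$\max_I|f|\ge3\cdot4^{-2k-2},\qquad\sup_\Omega|f|\le3D^{2k+1}.$$

The ratio is at most $(4D)^{2k+2}\le2^s$, so $f\in\mathcal F(\Omega,s)$.

As the algorithm is correct for $f$, (5.2.2) gives $\delta_{n+1}/2\le2\tau$. Hence

$$2^n(k+9+\log D)\ge t.$$

For large $s_0$ we have $t>k+9+\log D$, so $n>0$ and $N=k+n$. Consequently,

$$N\ge k+\log t-\log(k+9+\log D)\ge\log t+k/2.\qquad\square$$

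### 5.3 Obtaining a Small Residual

If only an upper bound for $|f|$ is known, then $s$ is unrestricted, and Theorem 5.2.1 shows that locating a zero costs $\Theta(t)$ evaluations. A small residual can still be guaranteed at a much lower cost.

**5.3.1 THEOREM.** *Consider the functions as in Section 2.1 that are analytic with $|f|\le1$ in $\Omega$. The least worst-case number of evaluations needed to find $x\in I$ with $|f(x)|\le2^{-t}$ is $\sqrt{2t}+O(1)$.*

PROOF. For the upper bound, perform $n$ bisections. If no exact zero is met, interpolate all $n+2$ values by a polynomial, and deliver a zero $x$ of this polynomial in the last bracket. The $i$th midpoint lies within $2^{-i}$ of $x$. Choose $\eta$ so that $U\subset\Omega$. Hermite's remainder formula on $\partial U$ gives

$$|f(x)|\le2\,\eta^{-n-3}\,2^{-n(n+1)/2}.$$

So $n=\sqrt{2t}+O(1)$ suffices.

For the lower bound, take a correct algorithm making $N$ evaluations, and extend its rules arbitrarily to all sequences of answers. For $z\in(0,1)$, run it with the answers $2\tau\operatorname{sign}(x-z)$. Let $x_1,\dots,x_n$, with $n=N+3$, be the points 0 and 1, the requested points, and the point delivered.

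Apart from finitely many $z$, none of these points equals $z$, and $x_i$ takes at most $2^{i-1}$ values as $z$ varies. So the set of $z$ with $|z-x_i|\le u$ has measure at most $2^iu$. The mean of $\log(1/|z-x_i|)$ over $z$ is therefore at most $i+2$. Hence some $z$ satisfies

$$\prod_{i=1}^n|z-x_i|\ge2^{-n^2/2-3n}.$$

Let $P$ be the polynomial of Lemma 5.1.1 for this $z$ and the distinct points among the $x_i$. The function $f=2\tau P$ changes sign on $I$, agrees with all answers, and has modulus $2\tau$ at the point delivered. It therefore cannot be bounded by 1 in $\Omega$. Thus

$$2\tau\,nD^n\,2^{n^2/2+3n}>1,$$

which gives $n\ge\sqrt{2t}-O(1)$. □

## 6. CONCLUSIONS

The algorithms of Brent [3] and of Bus and Dekker [5] have a guaranteed cost at least proportional to $t$, and an asymptotic cost proportional to $\log t$ at simple zeros. On each class $\mathcal F(\Omega,s)$ this gap is unnecessary. Algorithm Z keeps a guarantee like that of their algorithm M for continuous functions. On the class, it attains the cost $\log t$ of an order-2 method up to an additive term, and that term is optimal up to a constant factor.

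For example, let $g$ be analytic and without zeros on a given interval, and consider the functions $(x^n+ax+b)g(x)$ that change sign there. These include test groups II and III of [5]. By Theorem 4.3.2, the cost is at most $\log t+O(n)$, with a constant independent of $a$ and $b$. The bound thus holds throughout the transition from simple to clustered and multiple zeros.

The results concern the number of exact function evaluations. We have not optimized the constants or made numerical tests. The effect of rounding errors and the cost of the minimizations in Z2 remain to be studied.
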